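# The Price of Decentralization in Heterogeneous Asynchronous Multi-player Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Radio networks in which many devices transmit sporadically over a few channels are modeled by asynchronous multi-player bandits, where each of $N$ players is active with its own probability. Known regret guarantees for heterogeneous players require a central controller or explicit messages, and learning without either has remained an open problem. We show that, for every fixed number of arms $K\ge2$ and all $4\le N\le T$, the decentralized minimax regret over $T$ timesteps is $\sqrt{NT}$ up to logarithmic factors. Our algorithm has regret $\widetilde O(K^2\sqrt{NT})$ against the optimal allocation, for all activation probabilities. Its players are anonymous and observe only their own rewards and collisions. Our lower bound holds even if the players have identities, share randomness and know all activation probabilities. Since a controller achieves $\widetilde O(K\sqrt T)$, decentralization costs a factor of order $\sqrt N$. The algorithm runs in polynomial time for fixed $K$, and for general $K$ it preserves the ratio of any offline approximation oracle.

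## 1 Introduction

Multi-player multi-armed bandits (MMAB) describe devices that learn to share radio channels of unknown quality. At each timestep every player chooses an arm, and players that choose the same arm collide and earn nothing. The model goes back to Liu and Zhao (2010) and Anandkumar et al. (2010), and is surveyed by Boursier and Perchet (2024).

A central lesson of this literature is that a controller is unnecessary when collisions are observed. Players can encode messages in deliberate collisions, and so match the asymptotic regret of a centralized learner (Boursier and Perchet, 2019; Wang et al., 2020). These protocols need the sender and the receiver to be present at the same time.

Devices in the Internet of Things are numerous and mostly idle. This led Bonnefoi et al. (2017) to asynchronous MMAB (AMMAB), in which player $i$ is active at each timestep with some probability $p_i$, and $N$ may be much larger than $K$. For heterogeneous $p_i$, Dakdouk (2022) obtained regret of order $T^{2/3}$ for learning a greedy allocation, with explicit messages but without observing collisions. For equal $p_i$, Richard et al. (2024) obtained $\sqrt T$ regret with a controller, and instance-dependent bounds with limited communication. Fan et al. (2025) studied a different form of asynchrony, in which players arrive and leave and at most $K/2$ are present at once.

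The closest work is that of Arroues-Paykin, Boursier and Perchet (2026). They proved that computing the optimal heterogeneous allocation is NP-hard, and that the greedy algorithm DORG of Dakdouk (2022) approximates it within a factor $1/\sqrt e$. Combined with CUCB (Wang and Chen, 2017), this gives a centralized learner. They left the decentralized problem as their main open question. Its difficulty is that players $i$ and $j$ meet only once every $1/(p_ip_j)$ timesteps, and that a player cannot listen to an arm without disturbing it.

**Contributions.** We determine the decentralized minimax regret in $N$ and $T$, up to logarithmic factors.

In Section 3, we prove that every decentralized algorithm has worst-case regret $\Omega(\sqrt{NT})$, already with two arms. The lesson of the synchronous model therefore fails for AMMAB: no protocol based on collisions recovers the centralized rate.

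In Section 4, we give a decentralized algorithm with regret $\widetilde O(K^2\sqrt{NT})$. The bound has no additive term and does not depend on the activation probabilities. To our knowledge, it is the first sublinear regret bound for heterogeneous AMMAB without explicit communication.

In Section 5, we show that the algorithm is polynomial for fixed $K$. With DORG as its oracle it is polynomial for all $K$, and the same bound holds for the $1/\sqrt e$-approximation regret.

## 2 Preliminaries and notations

There are $N$ players with activation probabilities $p_i\in[0,1)$, and $K$ arms. Arm $k$ produces independent rewards $X_k(t)\in[0,1]$ from a fixed distribution of mean $\theta_k$. At each timestep $t\le T$:

- each player chooses an action in $\{0,\dots,K\}$, where $0$ is the dummy arm, that is, silence;
- each player $i$ is active with probability $p_i$, independently of everything else, and active players pull the arms they chose;
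- a player pulling an arm $k\ge1$ observes whether another player pulled it, and if none did, it receives and observes $X_k(t)$.

A player that pulls no arm observes only whether it was active. An algorithm is *decentralized* if each player acts from its initial knowledge, its random seed, the time $t$ and its own observations.

The *weight* of player $i$ is $w_i=-\ln(1-p_i)$. A set $A$ of players has *mass* $\sum_{A}p_i$, *weight* $\sum_A w_i$ and *load* $\sum_A\frac{p_i}{1-p_i}$, and these three numbers are in increasing order. The probabilities that no player of $A$ is active, and that exactly one is, are
$$z(A)=\prod_{i\in A}(1-p_i),\qquad f(A)=z(A)\sum_{i\in A}\frac{p_i}{1-p_i}.$$
For disjoint sets $A$ and $B$,
$$f(A\cup B)=f(A)z(B)+z(A)f(B).\tag{1}$$
In particular, adding player $i$ to $A$ changes $f$ by $p_i(z(A)-f(A))$, which is positive only if $A$ has load below $1$.

An allocation $S=(S_1,\dots,S_K)$ consists of disjoint sets of players. Its payout is $\mu_\theta(S)=\sum_k\theta_kf(S_k)$, and we write $\mu^*=\max_S\mu_\theta(S)$. For $\alpha\in(0,1]$, the $\alpha$-regret is
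$$R_T^\alpha=\alpha T\mu^*-\mathbb E[\text{total reward of all players}],$$
and the regret is $R_T=R_T^1$. A controller that knows the $p_i$ and uses an exact offline oracle achieves $R_T=O(\sqrt{K\min\{K,N\}T\ln T})$ (Arroues-Paykin et al., 2026, Section 5).

Constants in $O(\cdot)$ are absolute, and $\widetilde O(\cdot)$ also hides a fixed power of $\ln(2T)$.

## 3 A lower bound for decentralized learning

The best arm for a rarely active player depends on the harm it does to the players already there. We construct an instance in which it cannot observe this harm, and in which informing it is expensive.

**Theorem 1.** *There is an absolute constant $c>0$ such that, for all $K\ge2$ and $4\le N\le T$, there are activation probabilities $p_1,\dots,p_N$ and two reward environments on one of which any decentralized algorithm has*
$$R_T\ge c\sqrt{NT}.$$
*This holds even if the players know their indices and all the $p_i$, and share a random seed.*

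**Proof.** Let $n=N-3$ and $\delta=c_0\sqrt{n/T}$, where $c_0$ is a small constant. Note that $\delta\le c_0$. Three *fast* players have
$$p_1=\tfrac7{16},\qquad p_2=p_3=\tfrac14,$$
and $n$ *slow* players have activation probability $p=\delta/n$. In environment $e\in\{1,2\}$, arm $e$ is Bernoulli with mean $\frac12+\delta$, arm $3-e$ is Bernoulli with mean $\frac12-\delta$, and all other arms pay $0$.

The groups $\{1\}$ and $\{2,3\}$ have the same $z=\frac9{16}$, so they cause collisions at the same rate. However, $f(\{1\})=\frac7{16}$ and $f(\{2,3\})=\frac6{16}$.

*Regret of one timestep.* Call a timestep *regular* if player 1 chooses one of the arms $1,2$ and players 2 and 3 both choose the other. Let $I_t$ indicate that $t$ is not regular. Let $y_t\le\delta$ be the mass of the slow players that do not choose arm $3-e$.

By (1), adding slow players of mass $y$ to a set $A$ changes $f$ by $y(z(A)-f(A))+O(y^2)$. The factor $z-f$ is $\frac2{16}$ for $\{1\}$ and $\frac3{16}$ for $\{2,3\}$. There are three cases.

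- If $t$ is regular with player 1 on arm $e$, the payout is at most $\frac{13+5\delta-y_t}{32}+O(\delta^2)$, with equality when $y_t=0$.
- If $t$ is regular with player 1 on arm $3-e$, the payout is at most $\frac{13+\delta}{32}+O(\delta^2)$.
- If $t$ is not regular, the payout is at most $\frac{23}{64}+O(\delta)$. Indeed, counting only fast players, $f(S_1)+f(S_2)$ is $\frac{46}{64}$ when player 1 shares an arm and the third player takes the other. It is $\frac{117}{256}$ when all three share an arm, and at most $\frac{44}{64}$ when one of them uses neither arm.

The regret of timestep $t$ is therefore at least $\frac1{32}\max\{I_t,y_t\}-O(\delta^2)$.

Suppose that $R_T\le c_0\delta T$ in both environments. Then, in both,
$$\mathbb E_e\sum_t I_t+\mathbb E_e\sum_t y_t=O(c_0\delta T).\tag{2}$$
We also have $p\delta T=c_0^2$.

*Information of one slow player.* Fix a slow player $i$, and let $\omega$ collect all random seeds. Let $C_k(t)$ indicate that a player other than $i$ pulls arm $k$. Define
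$$O_t=(C_1(t),C_2(t),X_1(t),X_2(t))\ \text{ if $i$ is active at $t$},\qquad O_t=\bot\ \text{ otherwise}.$$
Under a reference law $\mathbb P_0$, let the $O_t$ be independent of each other and of $\omega$. Each equals $\bot$ with probability $1-p$, and otherwise has independent Bernoulli coordinates of means $\frac7{16},\frac7{16},\frac12,\frac12$.

Condition on $\omega$, on the entire past in environment $e$, and on $i$ being active. The four coordinates are then independent, and at a regular timestep their means are within $\delta$ of the reference means. So the conditional Kullback–Leibler divergence of $O_t$ from its reference law is $O(p\delta^2)$ at a regular timestep, and $O(p)$ at any timestep. By the chain rule, convexity and (2), the law of $(\omega,O_1,\dots,O_T)$ satisfies
$$\mathrm{KL}(\mathbb P_e\,\|\,\mathbb P_0)=O\Big(p\delta^2T+p\,\mathbb E_e\sum_tI_t\Big)=O(c_0^3).$$

Let $E$ be the event that $i$ is active at some timestep at which another player pulls an arm $k\ge3$. By (2),
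$$\mathbb P_e(E)\le p\,\mathbb E_e\sum_t(I_t+y_t)=O(c_0^3).$$
Outside $E$, the action $a_i(t)$ of player $i$ equals a function of $(\omega,O_1,\dots,O_{t-1})$ that does not depend on $e$. Pinsker's inequality gives, for small $c_0$,
$$\mathbb P_1(a_i(t)\ne2)+\mathbb P_2(a_i(t)\ne1)\ge1-O(c_0^{3/2})\ge\tfrac12.$$

Multiplying by $p$ and summing over $i$ and $t$ yields $\mathbb E_1\sum_ty_t+\mathbb E_2\sum_ty_t\ge\delta T/2$. This contradicts (2) for small $c_0$. In one environment, therefore, $R_T>c_0\delta T\ge\frac12c_0^2\sqrt{NT}$. ∎

The proof applies unchanged if the three fast players are told the environment in advance. The obstacle is thus the cost of communication.

## 4 A matching decentralized algorithm

An *$\alpha$-oracle* takes activation probabilities and arm means, and returns an allocation whose payout is at least $\alpha$ times the optimum, minus $1/T$.

**Theorem 2.** *Given an $\alpha$-oracle, there is a decentralized algorithm such that, for all activation probabilities and reward distributions,*
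$$R_T^\alpha=\widetilde O\big(K^2\sqrt{NT}\big).$$
*All players run the same program with private randomness. Each knows only $K$, $T$, an upper bound $N$ on the number of players, and its own $p_i$. The algorithm makes $O(K\ln T)$ oracle calls on instances of polynomial size, and otherwise uses polynomially many real operations in $K,N,T$.*

With an exact oracle, Theorems 1 and 2 give the minimax rate $\widetilde\Theta(\sqrt{NT})$ for each fixed $K\ge2$.

The algorithm elects a leader, which deals with frequently active players individually. It treats the others as a divisible population, which it measures in aggregate and directs with one short message. Near an optimal division, errors in these measurements have only a second-order effect.

### 4.1 Starting without coordination

Set
$$\varepsilon=K\sqrt{N/T},\qquad\kappa=\sqrt\varepsilon,\qquad\Lambda=\lceil C_0\ln T\rceil,$$
with $C_0$ a large constant. We prove the bound $\widetilde O(K\varepsilon T+K^3N/\varepsilon)$, which is that of Theorem 2. If $\varepsilon>10^{-3}$, permanent silence achieves it. So assume $\varepsilon\le10^{-3}$, which implies $K,N\le T$ and $\varepsilon/N\ge1/T$.

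Each player rounds $p_i$ down to a multiple of $T^{-2}$, and simulates the rounded value by sometimes staying silent. If the result is below $\varepsilon/N$, it stays silent forever. Payouts are 1-Lipschitz in each $p_i$, so this lowers $\mu^*$ by at most $2\varepsilon$. From now on, $p_i$ and $\mu^*$ refer to the remaining, rounded players. Let
$$m=\sum_ip_i,\qquad \bar m=\min\{m,1\},\qquad H=\frac N{\varepsilon\bar m}.$$
Since $\mu^*\le m$, we may assume $m\ge24\varepsilon$. Since $\mu^*\le K\bar m$,
$$\text{any $H$ timesteps cost at most $KN/\varepsilon$ in regret.}\tag{3}$$

Below, "w.h.p." means with probability at least $1-T^{-20}$ given the past, for $C_0$ large enough. We use $O(T^8)$ such events, and one further event of probability at least $1-T^{-3}$. The timesteps after a first failure contribute $O(1)$ to the regret, so we state all lemmas assuming that no failure has occurred. A player that exceeds the stated running time or number of oracle calls falls silent.

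**Lemma 3 (Start-up).** *There is a protocol lasting $\widetilde O(KH)$ timesteps with the following outcome.*

*(a) If $\max_ip_i<\varepsilon$, every player settles on a fixed distribution over actions, and the expected payout per timestep is at least $\mu^*-O(K\varepsilon)$.*

*(b) Otherwise, all players finish at the same timestep and know a common number $s\in[\bar m/6,1]$. Exactly one of them is the leader, and its activation probability is at least $\max\{\frac s{2N},\frac12\max_ip_i\}$. It can broadcast any bit to all players in $\widetilde O(H)$ timesteps.*

*Sketch of proof.* The players try the guesses $s=1,\frac12,\frac14,\dots$ for $\bar m$. If everyone listened to the leader at once, their collisions would drown its signal. Bits are therefore relayed through random groups whose total intensity doubles at each step. In case (a), each player solves a concave relaxation with its own estimates, and no agreement is needed. See Appendices A to C for the full proof.

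The rest of this section concerns case (b).

### 4.2 Gathering information

Call player $i$ *fast* if $w_i>\kappa$, and *slow* otherwise. Each slow player draws a uniform name in $[T^5]$. These names are distinct with probability at least $1-T^{-3}$.

The *label* of a slow player is the pair formed by its activation probability and its name. We number all possible labels $1,\dots,Q$, with $Q\le T^7$, in order of non-increasing activation probability. A label $x$ determines a weight $w(x)\in[\varepsilon/N,\kappa]$, and $w(Q)\le3\varepsilon$.

**Lemma 4.** *Each of the tasks (i) to (iii) takes $\widetilde O(H)$ timesteps, and (iv) takes $\widetilde O(K^2H)$.*

*(i) Exchange. The leader exchanges a separate message of $O(\ln T)$ bits with every fast player.*

*(ii) Test. Given numbers $y_i\in[0,w_i]$ held by the players and a common $a\in[\varepsilon,1]$, all players learn the same true statement among "$\sum_iy_i>a/2$" and "$\sum_iy_i<2a$".*

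*(iii) Pooling. Suppose that each player of a set $A$ holds an interval in $[0,2]$, with endpoints in $\frac1T\mathbb Z$, containing the same unknown number. The leader obtains an interval containing this number. For every $G\subseteq A$ of mass at least $2\varepsilon$, its length is at most twice the largest length held in $G$.*

*(iv) Census. The players agree on a threshold, and the slow players with labels up to it are called retained. Their weight $M$ is at most $9K$, and either $M\ge2K$ or all slow players are retained. Let $\Gamma(x)$ be the weight of the retained players with label at most $x$. The leader obtains $\widehat\Gamma$ with $\max_x|\widehat\Gamma(x)-\Gamma(x)|\le\kappa$.*

*Sketch of proof.* Fast players meet the leader often enough to use separate time slots. Pooling is a binary search made of tests. In the census, all retained players transmit at once, following patterns determined by their labels, and the leader correlates these patterns with its collisions. See Appendix D for the full proof.

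### 4.3 Planning from a coarse census

The census has accuracy $\sqrt\varepsilon$, whereas we need payouts accurate to order $K\varepsilon$. The next lemma closes this gap.

Fix disjoint sets $A_1,\dots,A_K$ of fast players and means $U\in[0,1]^K$. Define
$$\rho(x)=\frac{e^{w(x)}-1-w(x)}{w(x)},\qquad F_k(u,v)=e^{-u}\big(f(A_k)+z(A_k)(u+v)\big).$$
The function $\rho$ is non-increasing in $x$ and takes values in $[0,\kappa]$.

A *population* is a finite multiset of labels. A *split* divides its weight at each label $x$ into nonnegative parts $\pi_0(x),\dots,\pi_K(x)$. The *value* of the split is
$$\sum_{k\in[K]}U_kF_k(u_k,v_k),\qquad\text{where}\quad u_k=\sum_x\pi_k(x),\quad v_k=\sum_x\rho(x)\pi_k(x).$$
If no player is divided, $u_k+v_k$ is the slow load on arm $k$. By (1), the value is then the payout $\mu_U$ of the corresponding allocation.

A *rule* cuts $[Q]$ into intervals and sends them to distinct actions in $\{0,\dots,K\}$. It can be written with $O(K\ln T)$ bits.

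**Lemma 5 (Transfer).** *Let $P,P'$ be populations of weights $M_P,M_{P'}$ whose cumulative weights differ by at most $4\kappa$ at every label. Suppose that no label carries weight above $9\kappa$ in $P$. From a split of $P$ of value $V$, one can compute in polynomial time, without knowing $P'$, a rule and a flag $\phi\in\{0,1\}$ such that the rule applied to $P'$ has value at least*
$$V-O(K\varepsilon)-\phi\,(M_P-M_{P'})_+.$$
*If $\phi=1$, no label is sent to $0$, and every arm that receives a label has total weight at most $2$ under $P'$, fast players included.*

*Sketch of proof.* We first improve the split until all actions in use have nearly equal marginal gains. First-order errors then cancel, except for the error in the total weight. See Appendix E for the full proof.

The total weight thus behaves like one more unknown mean, and we write $\theta_\star=M$. A *plan* consists of an allocation of the fast players, a rule for the retained players, and a flag. All other players stay silent.

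**Lemma 6 (Planning).** *Suppose that the leader knows $\widehat\Gamma$, the activation probabilities of the fast players, numbers $U_k\in[\theta_k,1]$, and a number $U_\star\in[M,M+3\kappa]$. With one oracle call, it can compute a plan whose allocation $S$ satisfies*
$$\alpha\mu^*-\mu_\theta(S)\le O(K\varepsilon)+\sum_{k\in[K]}f(S_k)(U_k-\theta_k)+\phi\,(U_\star-\theta_\star).\tag{4}$$
*If $\phi=1$, every retained player is assigned to an arm, and every arm that receives a label has weight at most $2$.*

The proof, in Appendix F, applies Lemma 5 in both directions between the retained players and a synthetic population.

### 4.4 Regret bound

The leader keeps an interval $[L_j,U_j]$ containing $\theta_j$ for each $j\in[K]\cup\{\star\}$. New intervals are rounded outward to $\frac1T\mathbb Z$ and intersected with the old ones. Let
$$\beta(n)=\varepsilon+\frac{\Lambda N}{\varepsilon n}.$$

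**Lemma 7 (Updating).** *After a plan has been played for $n$ timesteps, the leader can update its intervals in $\widetilde O(KH)$ timesteps so that*
$$\sum_{k\in[K]}f(S_k)(U_k-L_k)+\phi\,(U_\star-L_\star)=O(K\beta(n)).$$

The proof is in Appendix G. The algorithm combines optimism through an oracle, as in Wang and Chen (2017), with rare changes of policy, as in Abbasi-Yadkori et al. (2011).

> **Algorithm 1.**
>
> 1. Run the start-up. In case (a), keep the resulting distributions until time $T$.
> 2. Collect the activation probabilities of the fast players and run the census. Initialize $[L_k,U_k]$ to $[0,1]$, and $[L_\star,U_\star]$ from $[\widehat\Gamma(Q)-\kappa,\widehat\Gamma(Q)+\kappa]$.
> 3. Set $\bar U\leftarrow U$ and compute a plan. Send each fast player its action, and broadcast the rule and the flag.
> 4. For $n=1,2,4,\dots$: play the plan for $n$ timesteps (a *run*) and update the intervals. Broadcast whether $\bar U_j-U_j>U_j-L_j$ for some $j$. If so, return to step 3.

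**Proof of Theorem 2.** By (3), the start-up costs $\widetilde O(K^2N/\varepsilon)$. Together with Lemma 3, this settles case (a). In case (b), step 2 costs $\widetilde O(K^3N/\varepsilon)$, and from then on $M\le U_\star\le M+3\kappa$.

Suppose that index $j$ causes a return to step 3. Then $U_j-\theta_j\le U_j-L_j<\bar U_j-U_j$, so
$$U_j-\theta_j<\tfrac12(\bar U_j-\theta_j),\qquad \bar U_j-\theta_j\ge\bar U_j-U_j\ge1/T.$$
The gap $U_j-\theta_j$ starts at no more than $1$ and never increases, so each index causes $O(\ln T)$ returns. There are thus $O(K\ln T)$ plans and $O(K\ln^2T)$ runs. Each requires $\widetilde O(KH)$ timesteps of communication, for a total cost of $\widetilde O(K^3N/\varepsilon)$.

The first run of a plan costs at most $K$. A run of length $2n$ is played only if $\bar U_j-\theta_j\le2(U_j-L_j)$ for all $j$ after the run of length $n$. By (4) and Lemma 7, it costs
$$O(Kn\beta(n))=O(K\varepsilon n+K\Lambda N/\varepsilon).$$
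Summing over all runs and adding the communication gives
$$R_T^\alpha=\widetilde O(K\varepsilon T+K^3N/\varepsilon)=\widetilde O(K^2\sqrt{NT}).$$
There is one oracle call per plan, and the other computations, described in the appendices, are polynomial. ∎

## 5 Computational considerations

The only expensive step of Algorithm 1 is the offline problem, which a controller would also face.

**Corollary 8.** *For each fixed $K$, a polynomial-time decentralized algorithm achieves $R_T=\widetilde O(\sqrt{NT})$. For general $K$, a decentralized algorithm polynomial in $K,N,T$ achieves $R_T^{1/\sqrt e}=\widetilde O(K^2\sqrt{NT})$.*

**Proof.** DORG runs in polynomial time and returns at least $1/\sqrt e$ times the optimal payout (Arroues-Paykin et al., 2026, Section 4.3). This gives the second claim.

For the first, we build a $1$-oracle for $n$ players by dynamic programming on the state $(z(S_k),f(S_k))_{k\le K}\in[0,1]^{2K}$. Adding a player to an arm maps $(z,f)$ to $((1-p)z,(1-p)f+pz)$, which does not increase $\ell_1$ distances. After each player, keep one partial allocation per cell of a grid of mesh $1/(2KnT)$. By induction, some final state is within $1/T$ of the optimal one in $\ell_1$. The time is $(KnT)^{O(K)}$. ∎

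## 6 Conclusion

Heterogeneous asynchronous players can learn the optimal allocation using only their rewards and collisions. For a fixed number of arms, the best possible regret is $\sqrt{NT}$ up to logarithms, against $\sqrt T$ with a controller.

Our bounds do not match in $K$, and we have not optimized constants or logarithmic factors. The algorithm also relies on a common clock, on observed collisions, and on each player knowing its own activation probability. We do not know whether the same rate is achievable without these assumptions.

## AI Disclosure

This paper, including its proofs, was produced by an AI system (Claude).

## References

- Y. Abbasi-Yadkori, D. Pál and C. Szepesvári. Improved algorithms for linear stochastic bandits. *NeurIPS*, 2011.
- N. Alon, O. Goldreich, J. Håstad and R. Peralta. Simple constructions of almost $k$-wise independent random variables. *Random Structures & Algorithms*, 3(3), 1992.
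- A. Anandkumar, N. Michael and A. Tang. Opportunistic spectrum access with multiple users: Learning under competition. *INFOCOM*, 2010.
- S. Arroues-Paykin, E. Boursier and V. Perchet. Approximating optimal policies in heterogeneous asynchronous multi-player bandits. arXiv:2610.18514, 2026.
- R. Bar-Yehuda, O. Goldreich and A. Itai. On the time-complexity of broadcast in multi-hop radio networks. *Journal of Computer and System Sciences*, 45(1), 1992.
- R. Bonnefoi, L. Besson, C. Moy, E. Kaufmann and J. Palicot. Multi-armed bandit learning in IoT networks: Learning helps even in non-stationary settings. *CROWNCOM*, 2017.
- E. Boursier and V. Perchet. SIC-MMAB: Synchronisation involves communication in multiplayer multi-armed bandits. *NeurIPS*, 2019.
- E. Boursier and V. Perchet. A survey on multi-player bandits. *JMLR*, 25(137), 2024.
- M. Charikar, K. Chen and M. Farach-Colton. Finding frequent items in data streams. *ICALP*, 2002.
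- G. Cormode and S. Muthukrishnan. An improved data stream summary: The count-min sketch and its applications. *Journal of Algorithms*, 55(1), 2005.
- H. Dakdouk. *Massive multi-player multi-armed bandits for Internet of Things networks*. PhD thesis, IMT Atlantique, 2022.
- J. Fan, C. Zhao, S. Li and S. Wang. Decentralized asynchronous multi-player bandits. arXiv:2509.25824, 2025.
- O. Feinerman, B. Haeupler and A. Korman. Breathe before speaking: Efficient information dissemination despite noisy, limited and anonymous communication. *PODC*, 2014.
- L. Le Cam. An approximation theorem for the Poisson binomial distribution. *Pacific Journal of Mathematics*, 10(4), 1960.
- K. Liu and Q. Zhao. Distributed learning in multi-armed bandit with multiple players. *IEEE Transactions on Signal Processing*, 58(11), 2010.
- J. Naor and M. Naor. Small-bias probability spaces: Efficient constructions and applications. *SIAM Journal on Computing*, 22(4), 1993.
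- H. Richard, E. Boursier and V. Perchet. Constant or logarithmic regret in asynchronous multiplayer bandits with limited communication. *AISTATS*, 2024.
- P.-A. Wang, A. Proutiere, K. Ariu, Y. Jedra and A. Russo. Optimal algorithms for multiplayer multi-armed bandits. *AISTATS*, 2020.
- Q. Wang and W. Chen. Improving regret bounds for combinatorial semi-bandits with probabilistically triggered arms and its applications. *NeurIPS*, 2017.

# Appendix

## A Estimation from collisions

A *block* is a stretch of $n$ timesteps devoted to one arm, which is arm 1 unless stated otherwise. Player $j$ uses *intensity* $y_j\le w_j$ if it pulls this arm with probability $1-e^{-y_j}$, independently at each timestep. It does so by staying silent with a suitable probability. Players that are not mentioned are silent.

**Lemma 9.** *Let $0<y_i\le2$, $\eta=\Lambda/(ny_i)$ and $Y'=\sum_{j\ne i}y_j$. For any $y\ge0$ that it knows, player $i$ can compute $\widehat Y\in[0,2]$ such that w.h.p.*
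$$\Big|\sqrt{\widehat Y}-\sqrt{\min\{Y'+y,2\}}\Big|\le\sqrt\eta.$$
*If $Y'\le2$ and the block uses arm $k$, it can also compute $\hat\theta_k\in[0,1]$ with $|\sqrt{\hat\theta_k}-\sqrt{\theta_k}|\le\sqrt\eta$ w.h.p.*

**Proof.** Both claims are trivial if $\eta\ge2$. Otherwise $ny_i\ge\Lambda/2$. Since $1-e^{-y_i}\ge0.4y_i$, the player makes $\Omega(ny_i)$ pulls w.h.p. If $Y'\le2$, it also has $\Omega(ny_i)$ pulls without collision.

For the average $\hat c$ of $n'$ independent variables in $[0,1]$ of mean $c$, Bernstein's inequality gives $|\sqrt{\hat c}-\sqrt c|=O(\sqrt{\ln T/n'})$ w.h.p. Applied to the rewards, this proves the second claim.

For the first, apply it to the collision indicators, whose mean is $c=1-e^{-Y'}$. The map $x\mapsto\sqrt{\min\{y-\ln(1-x^2),2\}}$ sends $\sqrt c$ to $\sqrt{\min\{Y'+y,2\}}$. Where it is not constant, its derivative is at most $1/(1-x^2)\le e^2$. Applying it to $\sqrt{\hat c}$ gives the estimate. ∎

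## B Proof of the start-up guarantees

Time is divided into *windows* $s=1,\frac12,\frac14,\dots$, for as long as $s\ge\varepsilon$. A player that outlasts all windows stays silent. Each window has a fixed length $\widetilde O(KN/(\varepsilon s))$ and consists of a survey, an election and the broadcast of one bit.

**Survey.** For each arm and each $l=0,\dots,\lceil\log_2N\rceil$, there is a block of length $\lceil C_1\Lambda N/(\varepsilon s)\rceil$, where $C_1$ is a large constant. Player $i$ uses intensity $\max\{\varepsilon/N,2^{-l}p_i\}$. The total intensity $Y_l$ and the parameter $\eta$ of Lemma 9 satisfy
$$Y_0=m,\qquad 2^{-l}m\le Y_l\le2^{-l}m+\varepsilon,\qquad \eta\le\frac s{C_1}\min\Big\{1,\frac{2^l\varepsilon}{Np_i}\Big\}.$$

Player $i$ takes the least $l$ for which its estimate on arm 1 satisfies $\widehat Y_l\le3/2$, and sets $\hat m_i=2^l\widehat Y_l$. Such an $l$ exists because the last $Y_l$ is at most $1+\varepsilon$. For the chosen $l$ we have $Y_l\le1.6$. If $l\ge1$, then $Y_{l-1}\ge1.4$, and so $2^{-l}m\ge0.6$. In all cases, $2^l\le2\max\{1,m\}$.

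Let $\eta_i$ be the value of $\eta$ at this $l$. If $l=0$, then $|\sqrt{\hat m_i}-\sqrt m|\le\sqrt{\eta_i}$. If $l\ge1$, the relative error of $\hat m_i$ is at most $(\varepsilon+3\sqrt{\eta_i})/0.6$. Hence, for large $C_1$,
$$|\hat m_i-m|\le(m+s)/100.\tag{5}$$

The blocks with this $l$ also give estimates $\hat\theta_{ik}$ of all means. Set $\chi_i=\varepsilon m/(Np_i)$ and $\delta_i=|m/\hat m_i-1|$. If $s\le m$, then $s\max\{1,m\}\le m$, and the same bounds give
$$\eta_i\le\min\{\chi_i,1\},\qquad\delta_i\le\tfrac14,\qquad\bar m\delta_i^2=O(\chi_i+\varepsilon),\qquad\big|\sqrt{\hat\theta_{ik}}-\sqrt{\theta_k}\big|\le\sqrt{\eta_i}.\tag{6}$$

**Election.** The candidates are the players with $p_i\ge q_s:=\max\{\varepsilon,s/(2N)\}$. Blocks have length $\lceil\Lambda/q_s^2\rceil=O(\Lambda N/(\varepsilon s))$. A candidate that *enters* a block pulls whenever it is active. W.h.p., it sees a collision if and only if it is not the only entrant.

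We use decreasing entry probabilities, as in Bar-Yehuda et al. (1992). For $j=0,\dots,\lceil\log_2(1/\varepsilon)\rceil$ in this order, and for each $l=0,\dots,\lceil\log_2N\rceil$, there are $\Lambda$ blocks. Each candidate with $p_i\in(2^{-j-1},2^{-j}]$ enters each of them with probability $2^{-l}$. An entrant that sees no collision becomes the leader and enters all later blocks of the election. This prevents a second leader.

If the first nonempty class has $r$ candidates, a block with $r\le2^l<2r$ has exactly one entrant with probability at least $1/(2e)$. So whenever a candidate exists, w.h.p. there is a unique leader, with activation probability at least $\max\{q_s,\frac12\max_ip_i\}$.

**Broadcast.** We relay a bit through layers of growing size, an idea used for noisy gossip by Feinerman et al. (2014). Let $\sigma_j=2^{-j}s/4$, and let $J\ge0$ be the least index with $\sigma_J\le q_s/2$. Then $\sigma_J\ge q_s/4$. Put $\tau=s/(\Lambda N)$. Each layer $j$ is given by intensities $y_{ij}$, and its members are the players with $y_{ij}>0$.

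- Layer $J+1$ is the leader, if there is one, with intensity $\sigma_{J+1}$.
- For $0\le j\le J$, each player with $p_i\ge s/(4N)$ obtains $y_{ij}$ by rounding $\sigma_jp_i/\max\{\hat m_i,s\}$ to an adjacent multiple of $\tau$, randomly and without bias.
- Layer $-1$ consists of all players, each with intensity $\varepsilon/(2N)$.

In every layer $y_{ij}\le p_i/2$, so a player can use the sum of two of its intensities.

For $0\le j\le J$, (5) shows that the expected total intensity is at most $1.1\sigma_j$. If $m\ge0.9s$, it is at least $0.6\sigma_j$, because the excluded players have mass at most $s/4$. Moreover $\sigma_j/\tau\ge\Lambda/8$. By Bernstein's inequality, the total is w.h.p. at most $2\sigma_j$, and at least $\sigma_j/2$ when $m\ge0.9s$. Layer $-1$ has total intensity at most $\sigma_{-1}$.

For $j=J,\dots,-1$, the bit passes from layer $j+1$ to layer $j$ in two blocks. In the first, player $i$ uses intensity $y_{ij}$. In the second, it uses $y_{ij}+b_iy_{i,j+1}$, where $b_i$ is the bit it holds as a member of layer $j+1$. Each member of layer $j$ estimates both totals, and decodes $1$ if the second estimate exceeds the first by more than $\sigma_j/8$.

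Both totals are at most $3\sigma_j\le2$, and each member has $y_{ij}\sigma_j\ge\varepsilon s/(4\Lambda N)$. By Lemma 9, blocks of length $O(\Lambda^2N/(\varepsilon s))$ make all errors smaller than $\sigma_j/20$. The true difference is $0$ if layer $j+1$ holds $0$ or is empty. It is at least $\sigma_j/4$ if that layer holds $1$ and $m\ge0.9s$.

By induction, all players decode $0$ if there is no leader or if the leader sends $0$. They all decode $1$ if it sends $1$ and $m\ge0.9s$. A broadcast takes $\widetilde O(N/(\varepsilon s))$ timesteps.

**Stopping.** At the end of a window, the leader sends $1$ if and only if its estimate of $m$ is at least $s$. By (5), this implies $m\ge0.9s$. Players that decode $1$ end the start-up, and keep the layers of this window for later broadcasts.

A player *gives up* in the first window in which it decodes $0$ and has $\hat m_i\ge2s$. It stores the estimates of that window and follows the schedule for one more window, ignoring the outcome. It then plays as in Appendix C.

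Let $s$ be the first window in which the leader sends $1$ or some player has $\hat m_i\ge2s$. By (5), this happens at the latest when $s\le m/3$, so $s\ge\bar m/6$.

Suppose that $\max_ip_i\ge\varepsilon$. If some $\hat m_i\ge2s$, then $m\ge1.9s$. The most active player is then a candidate, so a leader exists, and it sends $1$ by (5). Hence nobody gives up, and part (b) of Lemma 3 holds.

Suppose that $\max_ip_i<\varepsilon$. There is never a leader, and $m\ge1.9s$. Everyone still follows the schedule in window $s/2$, where all remaining players give up by (5). Thus all stored estimates satisfy (6), and all players have settled by the end of window $s/4\ge\bar m/24\ge\varepsilon$.

In both cases, the windows used have total length $\widetilde O(KH)$.

## C Payout in the absence of a leader

We complete the proof of Lemma 3(a) with a continuous relaxation, in the spirit of Bonnefoi et al. (2017). Let $g(y)=ye^{-y}$ and $\Phi_\theta(y)=\sum_k\theta_kg(y_k)$. Let $y^*\in[0,1]^K$ maximize $\Phi_\theta$ over $y\ge0$ with $\sum_ky_k\le m$.

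Since all $p_i<\varepsilon$, a set $A$ of mass $y$ has $f(A)\le\sum_{i\in A}p_ie^{-(y-p_i)}\le e^\varepsilon g(y)$. Hence $\mu^*\le\Phi_\theta(y^*)+O(K\varepsilon)$.

Player $i$ sets $t_k=(\sqrt{\hat\theta_{ik}}+\sqrt{\eta_i})^2\le4$. By (6),
$$0\le t_k-\theta_k\le4\sqrt{\eta_it_k}.$$
It computes the maximizer $\hat y\in[0,1]^K$ of $\Phi_t$ subject to $\sum_ky_k\le\hat m_i$, and from then on chooses arm $k$ with probability $\hat y_k/\hat m_i$. This is a concave program, and solving it to inverse polynomial precision is enough.

Let $y^{(i)}=(m/\hat m_i)\hat y\in[0,\frac54]^K$, $a_k=|y_k^*-\hat y_k|$ and $b_k=|y_k^{(i)}-\hat y_k|$. By optimality of $\hat y$, there is $\nu\ge0$ such that $t_kg'(\hat y_k)\le\nu$, with equality if $\hat y_k>0$, and $\nu\sum_k\hat y_k=\nu\hat m_i$. We have $g''\le-1/e$ on $[0,1]$ and $g''\ge-2$ on $[0,\infty)$, so
$$\Phi_t(y^*)\le\Phi_t(\hat y)+\nu(m-\hat m_i)-\frac1{2e}\sum_kt_ka_k^2,$$
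$$\Phi_t(y^{(i)})\ge\Phi_t(\hat y)+\nu(m-\hat m_i)-\sum_kt_kb_k^2.$$
As $g$ is 1-Lipschitz,
$$\Phi_\theta(y^*)-\Phi_\theta(y^{(i)})\le\sum_k\Big(-\frac{t_ka_k^2}{2e}+t_kb_k^2+4\sqrt{\eta_it_k}\,(a_k+b_k)\Big)=O\Big(K\eta_i+\sum_kb_k^2\Big).$$
Here $\sum_kb_k^2\le\delta_i^2\sum_k\hat y_k=O(K\bar m\delta_i^2)$. By (6), the right-hand side is $O(K(\chi_i+\varepsilon))$.

The vector of expected numbers of pulls is $\bar y=\sum_i(p_i/m)y^{(i)}$. Since $g$ is concave on $[0,2]$ and $\sum_i(p_i/m)\chi_i\le\varepsilon$,
$$\Phi_\theta(\bar y)\ge\Phi_\theta(y^*)-O(K\varepsilon).$$
Finally, a sum of independent Bernoulli variables with means $q_i$ is within $\sum_iq_i^2$ in total variation of the Poisson law with the same mean (Le Cam, 1960). Arm $k$ is therefore pulled exactly once with probability at least $g(\bar y_k)-2\varepsilon$. This proves Lemma 3. ∎

## D Proof of Lemma 4

Let $q$ be the activation probability of the leader. Recall that $q\ge s/(2N)$ and $N/(\varepsilon s)=O(H)$. All block lengths below depend only on common knowledge.

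**Exchange.** Fast players have $p_i\ge\kappa/2$, and if one exists then $q\ge\kappa/4$. So any two among the fast players and the leader collide w.h.p. when both enter a block of length $\lceil8\Lambda/\varepsilon\rceil$.

Arrange $\Lambda$ frames of $2N$ slots, with one block per slot. Every fast player other than the leader enters one uniformly chosen slot in each frame. It is alone there with probability at least $1/2$, and it detects whether it is. It takes ownership of the first slot in which it is alone, which exists w.h.p.

An exchange then devotes $O(\ln T)$ blocks to each slot, and only the owner and the leader take part. The receiver enters every block, and the sender enters those in which its bit is $1$. Slots without an owner produce the all-zero message. The total length is $\widetilde O(N/\varepsilon)=\widetilde O(H)$.

**Test.** In a block of length $\lceil40\Lambda N/(\varepsilon s)\rceil$, the leader uses intensity $q$ and each other player uses $y_i$. The leader applies Lemma 9, with its own number in the role of $y$ and $\eta\le a/20$. If $\widehat Y\ge a$, then $\sum_iy_i>a/2$. Otherwise $\sum_iy_i<2a$. It broadcasts the outcome.

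Tests allow a *search*. Suppose that some players hold keys in $\{1,\dots,D\}$, with $D\le T^7$, and let $Y(x)$ be the sum of $y_i$ over keys at most $x$. A binary search with $O(\ln T)$ tests gives all players a number $x\le D+1$ such that
$$Y(x-1)<2a,\qquad\text{and}\qquad Y(x)>a/2\ \text{ unless }x=D+1.\tag{7}$$

**Pooling.** Search with the upper endpoints as keys, $y_i=p_i$ and $a=\varepsilon$. If the result is $D+1$, use the trivial endpoint $2$. Otherwise, (7) shows that the result is at least one player's key, so it is a valid upper bound. If $G$ has mass at least $2\varepsilon$, (7) also shows that the result is at most the largest key in $G$. Lower endpoints are treated symmetrically. The distance from each resulting endpoint to the unknown number is thus at most the largest length in $G$.

**Census.** Search with the labels as keys, $y_i=w_i/(4K)$ and $a=1$, and take the result as the threshold. Labels are distinct, so (7) gives $M<8K+\kappa\le9K$. It also gives $M>2K$ unless all slow players are retained.

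To estimate $\Gamma$, we adapt sign sketches (Charikar et al., 2002) and dyadic range queries (Cormode and Muthukrishnan, 2005) to collisions. Every prefix of $[Q]$ is a disjoint union of $O(\ln T)$ dyadic cells. Put $\eta=\kappa/(C_2K\ln T)$, with $C_2$ a large constant. It suffices to estimate the retained weight of every cell within $O(K\eta)$, for each of the $O(\ln T)$ dyadic partitions. The leader leaves out its own weight and adds it afterwards.

Fix a partition $\mathcal C$ and let $d=\lceil\log_2(1/\eta)\rceil$. For $\xi\in\{\pm1\}^{\mathcal C}$ and $B\subseteq\mathcal C$, write $\xi(B)=\prod_{c\in B}\xi(c)$. By Naor and Naor (1993) and Alon et al. (1992), one can deterministically construct in polynomial time a list of $O((d\ln T/\eta)^2)$ sign vectors with the following property. For every nonempty $B$ with $|B|\le d+1$, the average of $\xi(B)$ over the list lies in $[-\eta,\eta]$.

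The players cycle through this list a whole number of times, using one vector per timestep, until at least $2\Lambda N/(s\eta^2)$ timesteps have passed. This takes $\widetilde O(K^2H)$ timesteps. A retained player in cell $c$ uses intensity $w_i/(9K)$ if $\xi(c)=-1$, and is silent otherwise. The leader pulls whenever it is active.

Let $Y_c$ be the total intensity of cell $c$, so that $\sum_cY_c\le1$, and let $a_c=(1-e^{-Y_c})/2$. The probability that no player other than the leader pulls is
$$Z(\xi)=\prod_c\big(1-a_c+a_c\xi(c)\big)=\mathbb E\,\xi(B),$$
where the random set $B$ contains each $c$ independently with probability $a_c$. Since $\sum_ca_c\le\frac12$, we have $\mathbb P(B=\emptyset)\ge\frac12$ and $\mathbb P(|B|>d)\le2^{-d}\le\eta$.

It follows that the list averages of $Z(\xi)$ and $Z(\xi)\xi(c)$ are within $2\eta$ of $\mathbb P(B=\emptyset)$ and $\mathbb P(B=\{c\})$, respectively. The leader estimates them by averaging $q^{-1}\mathbf 1\{\text{it pulls without collision}\}$, multiplied by $\xi(c)$ in the second case. These terms are independent, with magnitude and variance at most $1/q$, and there are at least $\Lambda/(q\eta^2)$ of them. By Bernstein's inequality, the sampling errors are w.h.p. at most $\eta$.

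Finally,
$$\frac{\mathbb P(B=\{c\})}{\mathbb P(B=\emptyset)}=\frac{a_c}{1-a_c}=\tanh(Y_c/2)\le\tfrac12.$$
Inverting this relation gives $Y_c$ within $O(\eta)$, and so the weight $9KY_c$ within $O(K\eta)$. ∎

## E Proof of Lemma 5

If $P$ is empty, send all labels to $0$ and set $\phi=0$. Otherwise, write $z_k=z(A_k)$ and $f_k=f(A_k)$, and define
$$h_k(u)=U_ke^{-u}(z_k-f_k-z_ku)\quad(k\ge1),\qquad h_0=0.$$
Each $h_k$ is 2-Lipschitz and at most $1$. Since $e^uh_k(u)$ is non-increasing, $h_k(u')\le\max\{h_k(u),0\}$ for $u'\ge u$.

Adding weight of label $x$ to arm $k$ changes the value at rate
$$h_k(u_k)+U_kz_ke^{-u_k}(\rho(x)-v_k).$$
As $0\le\rho\le\kappa$ and $0\le v_k\le\kappa u_k$, this rate is within $\kappa$ of $h_k(u_k)$.

**Balancing.** Let $\nu=\max_{0\le k\le K}h_k(u_k)\in[0,1]$. Call an action $k$ *used* if $u_k>0$, and *bad* if it is used and $h_k(u_k)<\nu-7\kappa$. While a bad action $k$ exists, move weight $\min\{u_k,\kappa\}$ from it to an action $l$ attaining $\nu$.

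Throughout such a move $h_l-h_k\ge3\kappa$, so the value increases at rate at least $\kappa$. Values lie in $[0,K]$, so there are at most $K/\varepsilon$ moves of size $\kappa$. A move does not increase $\nu$ and creates no new bad action, and a smaller move empties a bad action. There are thus at most $K+1$ smaller moves. At the end,
$$\nu-7\kappa\le h_k(u_k)\le\nu\qquad\text{for every used }k.\tag{8}$$

**Sorting.** With the $u_k$ fixed, the value is a constant plus $\sum_k\lambda_kv_k$, where $\lambda_k=U_kz_ke^{-u_k}$ and $\lambda_0=0$. Lay out $P$ on $[0,M_P]$ in label order, each label occupying a stretch as long as its weight in $P$. Give the used actions consecutive segments of lengths $u_k$, in order of non-increasing $\lambda_k$. Since $\rho$ is non-increasing, the rearrangement inequality shows that the value does not decrease. Condition (8) is unchanged.

**Rounding.** The rule sends each label to the first segment containing the right endpoint of its stretch. The labels sent to a used action $k$ form an interval $I_k$, possibly empty. Their stretches differ from the segment of $k$ by a set of length at most $18\kappa$.

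On any interval of labels, the weights of $P$ and $P'$ differ by at most $8\kappa$. The function $\rho$ is a nonnegative combination of indicators of prefixes, with coefficients summing to at most $\kappa$. So the $\rho$-weighted sums of $P$ and $P'$ over $I_k$ differ by at most $8\kappa^2$. The quantities $u_k',v_k'$ obtained by applying the rule to $P'$ therefore satisfy
$$|u_k'-u_k|\le26\kappa,\qquad|v_k'-v_k|\le26\varepsilon.\tag{9}$$
Unused actions receive nothing.

**Value.** For $u,v\ge0$ we have $\partial_u^2F_k\ge-2$ and $0\le\partial_vF_k\le1$. Also, $U_k\partial_uF_k(u_k,v_k)$ is within $\kappa$ of $h_k(u_k)$. By Taylor's formula, (8) and (9), the contribution of each used action, including action $0$, changes by at least
$$h_k(u_k)(u_k'-u_k)-O(\varepsilon)\ge\nu(u_k'-u_k)-O(\varepsilon).$$
Summing over used actions, the rule has value at least $V-\nu(M_P-M_{P'})-O(K\varepsilon)$ on $P'$.

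Set $\phi=1$ if and only if $\nu>7\kappa$. If $\phi=0$, then $\nu|M_P-M_{P'}|\le28\varepsilon$. If $\phi=1$, we use $\nu\le1$. This proves the bound on the value.

When $\phi=1$, (8) gives $h_k(u_k)>0$ for every used action. So action $0$ is unused, and every used arm has $f_k/z_k+u_k<1$. The weight of $A_k$ is at most its load $f_k/z_k$, so by (9) the total weight of the arm under $P'$ is at most $1+26\kappa\le2$. ∎

## F Proof of Lemma 6

Let $P$ be the population of retained players.

**A good split of $P$.** Take an optimal allocation with as few assigned players as possible. If arm $k$ contains a slow player $i$, then $S_k\setminus\{i\}$ has load below $1$, since otherwise $i$ could be removed. Each arm thus carries slow weight at most $1+\kappa\le2$.

If some slow players are not retained, then $M\ge2K$. We can therefore replace all assigned weight that is not retained by an equal amount of unassigned retained weight. This preserves each $u_k$ and does not decrease any $v_k$, for $k\ge1$, because retained labels have the largest values of $\rho$. Since $U\ge\theta$, some allocation of the fast players and some split of $P$ have value at least $\mu^*$.

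**A synthetic population.** The leader sets
$$\Gamma^+(x)=\min\big\{U_\star,\max\{0,\widehat\Gamma(1),\dots,\widehat\Gamma(x)\}\big\}\quad(x<Q),\qquad\Gamma^+(Q)=U_\star.$$
This function is non-decreasing and within $3\kappa$ of $\Gamma$. For $x=1,\dots,Q$, the leader adds to a population $\widetilde P$ as many copies of $x$ as possible while keeping the total weight at most $\Gamma^+(x)$.

The cumulative weight of $\widetilde P$ at $x$ then lies in $(\Gamma^+(x)-w(x),\Gamma^+(x)]$. It is within $4\kappa$ of $\Gamma(x)$, so no label carries more than $9\kappa$. Moreover,
$$M-3\varepsilon\le U_\star-w(Q)\le M_{\widetilde P}\le U_\star.$$
The population has $O(KT)$ members, since every weight is at least $1/T$.

**Two transfers.** Apply Lemma 5 from $P$ to $\widetilde P$. It shows that the instance made of the fast players and $\widetilde P$, with means $U$, has optimum at least $\mu^*-O(K\varepsilon)$. On this instance, the oracle returns an allocation of payout at least $\alpha\mu^*-O(K\varepsilon)$.

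The leader keeps the fast part of this allocation and applies Lemma 5 from $\widetilde P$ to $P$, which does not require knowing $P$. The resulting plan satisfies
$$\mu_U(S)\ge\alpha\mu^*-O(K\varepsilon)-\phi\,(U_\star-M).$$
Since $\mu_U(S)-\mu_\theta(S)=\sum_kf(S_k)(U_k-\theta_k)$, this is (4). The claims for $\phi=1$ are those of Lemma 5. ∎

## G Proof of Lemma 7

We use throughout that $\sqrt{\Lambda N/n}\le\beta(n)$ and $1/T\le\varepsilon\le\beta(n)$.

**Arm means.** Each player of $S_k$ forms a Hoeffding interval for $\theta_k$, valid w.h.p., from the rewards it received during the run. It uses $[0,1]$ if it had no pull without collision. These intervals are rounded outward and pooled.

If $f(S_k)<4\varepsilon$, then $f(S_k)(U_k-L_k)=O(\varepsilon)$. Otherwise, let $G$ consist of the players of $S_k$ whose probability of pulling without collision is at least $f(S_k)/(2N)$. These probabilities sum to $f(S_k)$ over $S_k$, so $G$ has mass at least $f(S_k)/2\ge2\varepsilon$.

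If $nf(S_k)\ge\Lambda N$, each player of $G$ has w.h.p. at least $nf(S_k)/(4N)$ samples. Its interval then has length
$$O\Big(\sqrt{\frac{\Lambda N}{nf(S_k)}}+\frac1T\Big).$$
If $nf(S_k)<\Lambda N$, this bound is trivial. By Lemma 4(iii), $f(S_k)(U_k-L_k)=O(\beta(n))$.

**Total weight.** Suppose that $\phi=1$. For each arm $k$ that receives a label, let $W_k\le2$ be the weight of $S_k$. All retained players are on these arms, and the leader knows the weights of the fast players. It therefore suffices to find an interval of length $O(\beta(n))$ for each $W_k$.

Run a test with $y_i=w_i\mathbf 1\{i\in S_k\}$ and $a=20\varepsilon$. If it reports $W_k<40\varepsilon$, use the interval $[0,40\varepsilon]$.

Otherwise $W_k>10\varepsilon$. On arm $k$, the run was a block with intensities $w_i$, so Lemma 9 gives each player of $S_k$ an interval in $[0,2]$ containing $W_k$. The players with $w_i\ge W_k/(2N)$ have weight at least $5\varepsilon$. Since $p_i\ge0.4w_i$, their mass is at least $2\varepsilon$. For them, $\eta\le2\Lambda N/(nW_k)$, and the rounded intervals have length
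$$O\big(\sqrt{\eta W_k}+\eta+1/T\big)=O(\beta(n)).$$
Pooling gives the leader an interval of length $O(\beta(n))$ for $W_k$. Summing over arms yields $U_\star-L_\star=O(K\beta(n))$.

The update uses $O(K)$ tests and poolings, and so takes $\widetilde O(KH)$ timesteps. ∎
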